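\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Safety and String Stability for a\\ Nonlinear CTH-Based Adaptive Cruise Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the safety and $L^p$ string stability theorems, $1\le p\le\infty$, of Theodosis, Samii, and Bekiaris-Liberis for their nonlinear Constant Time Headway (CTH) controller. As in their work, the vehicles are heterogeneous and of second order, the platoon starts in the safe set, and the leader's speed is continuous and lies between zero and the speed limit. The speed gain is positive between these two speeds and vanishes at both, the spacing nonlinearity preserves sign, and both are of class $C^1$. Safety is read off from the solution formula of a scalar linear equation. For string stability, the nonlinear feedback term is recognized as a multiple of the derivative of the spacing error. That error moves monotonically towards zero, so its initial value bounds the $L^1$ norm of the term. The original growth and sector conditions are not needed, and the auxiliary function $\kappa$ in the original estimates is replaced by the constant $1$, which is optimal for $p=1$.
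\end{abstract}

\section{Introduction}

An Adaptive Cruise Control (ACC) system sets the acceleration of a vehicle from its own speed and from the distance and speed of the vehicle ahead. Many designs use the Constant Time Headway (CTH) policy, in which the target distance is an affine function of the follower's speed (see \cite{Ioannou}, \cite{Rajamani}).

When such vehicles form a platoon, a disturbance should not grow as it passes from one vehicle to the next. This requirement is called string stability (see \cite{Swaroop}), and we use its $L^p$ version, which accounts for both the leader's motion and the initial state (see \cite{Karafyllis}, \cite{Ploeg}). It is classical that a vehicle tracking the CTH policy exactly acts on the speed of its predecessor as a first-order lag. String stability is then a property of the spacing policy itself, a viewpoint developed in \cite{WB} and \cite{WHL}. The latter work also treats the spacing error and its derivatives as inputs, measured in the supremum norm.

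A platoon must also be safe. For linear controllers, collision avoidance has been derived from positivity of the vehicle response in \cite{Lunze}. For vehicles with input constraints, the funnel controller of \cite{Trakas} gives collision avoidance together with an $L^\infty$-type bound between successive speeds. Theodosis, Samii, and Bekiaris-Liberis \cite{TSB} introduced a nonlinear CTH-based controller and proved that it keeps a collision-free set with bounded speeds invariant \cite[Theorem 2]{TSB}. On this basis they obtained their main result, $L^p$ string stability on that set for all $1\le p\le\infty$ \cite[Theorem 3]{TSB}. Theirs is the only earlier proof of these results that we know of.

In this paper we give a simpler proof of both theorems. Let $v_i$ be the speed of vehicle $i$, $h_i$ its time-headway, and $H_i$ its spacing error. Under any controller,
\begin{equation}\label{identity}
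h_i\dot v_i+v_i=v_{i-1}-\dot H_i .
\end{equation}
Thus the classical first-order lag is perturbed only by $\dot H_i$, whose $L^1$ norm is the total variation of $H_i$. Under the controller of \cite{TSB}, $H_i$ moves monotonically towards zero, so its total variation is at most $|H_i(0)|$. The rate at which it moves never has to be estimated.

For second-order vehicles that start in the safe set, and under the assumptions \eqref{psi}--\eqref{leader} on the controller and the leader, our contributions are the following:
\begin{enumerate}
\item Safety and string stability are derived from the variation-of-constants formula and Young's convolution inequality, with one computation for all $1\le p\le\infty$. No result of \cite{TSB} is assumed.
\item The growth and sector conditions of \cite{TSB} are removed from both theorems, and the string stability estimates are obtained with $\kappa\equiv1$. For $p=1$ this cannot be improved.
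\item As a by-product, the convergence theorem for a leader with constant speed \cite[Theorem 4]{TSB} is obtained without a Lyapunov function or an invariance principle.
\end{enumerate}

Section \ref{sec:safe} recalls the controller and states the safety theorem. String stability is treated in Section \ref{sec:ss} and convergence to equilibrium in Section \ref{sec:ls}. All proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.} We write $\mathbb R_+=[0,+\infty)$. For continuous $f,g:\mathbb R_+\to\mathbb R$ we use the following conventions.

\smallskip
\noindent $*$ $\|f\|_{[0,t],p}=\big(\int_0^t|f(\tau)|^p\,d\tau\big)^{1/p}$ for $1\le p<\infty$, and $\|f\|_{[0,t],\infty}=\max_{0\le\tau\le t}|f(\tau)|$.

\smallskip
\noindent $*$ $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau=(g*f)(t)$.

\smallskip
\noindent $*$ For $h>0$ and $p=\infty$, the expression $(h/p)^{1/p}$ stands for $1$.

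\section{Safety of the Nonlinear CTH-Based Controller}\label{sec:safe}

Consider $n$ vehicles behind a leader with speed $v_0$. The spacing $s_i$, speed $v_i$, and acceleration $u_i$ of vehicle $i$ are related by
\begin{equation}\label{model}
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i,\qquad i=1,\ldots,n.
\end{equation}
Vehicle $i$ has length $\ell_i>0$, standstill distance $r_i>\ell_i$, time-headway $h_i>0$, and gain $\beta_i>0$. The speed limit is $v_{\max}>0$. The controller of \cite{TSB} is
\begin{equation}\label{control}
u_i=\frac{1}{h_i}(v_{i-1}-v_i)+\beta_i\chi(v_i)\sigma(H_i),
\end{equation}
where
\begin{equation}\label{defH}
H_i=s_i-r_i-h_iv_i,\qquad \chi(v)=(v_{\max}-v)\psi(v).
\end{equation}
Our assumptions are
\begin{align}
&\psi\in C^1(\mathbb R_+),\quad \psi(0)=0,\quad \psi(v)>0\ \text{ for } v>0,\label{psi}\\
&\sigma\in C^1(\mathbb R),\quad \sigma(0)=0,\quad H\sigma(H)>0\ \text{ for } H\ne0,\label{sigma}\\
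&v_0\in C^0(\mathbb R_+),\quad 0\le v_0(t)\le v_{\max}\ \text{ for } t\ge0.\label{leader}
\end{align}
Differentiating $H_i$ along \eqref{model} gives \eqref{identity}, and substituting \eqref{control} gives the error equation of \cite{TSB},
\begin{equation}\label{Hdot}
\dot H_i=-h_i\beta_i\chi(v_i)\sigma(H_i).
\end{equation}
With $s=(s_1,\ldots,s_n)$, $v=(v_1,\ldots,v_n)$, and $G_i=s_i-\ell_i-h_iv_i$, the safe set is
\begin{equation}\label{defD}
D=\{(s,v)\in\mathbb R^{2n}:\ 0\le v_i\le v_{\max},\ G_i>0,\ i=1,\ldots,n\}.
\end{equation}

\begin{theorem}\label{thm:safe}
Assume \eqref{psi}--\eqref{leader} and let $(s(0),v(0))\in D$. Then \eqref{model}, \eqref{control} has a unique solution on $\mathbb R_+$, and this solution remains in $D$. For each $i=1,\ldots,n$ there is a non-increasing $C^1$ function $\theta_i:\mathbb R_+\to(0,1]$, depending on the solution, such that
\begin{equation}\label{monotone}
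H_i(t)=\theta_i(t)H_i(0),\qquad t\ge0.
\end{equation}
Furthermore, for all $t\ge0$,
\begin{gather}
-(r_i-\ell_i)<\min\{H_i(0),0\}\le H_i(t)\le\max\{H_i(0),0\},\label{boundH}\\
\ell_i+\min\{G_i(0),r_i-\ell_i\}\le s_i(t)\le\ell_i+h_iv_{\max}+\max\{G_i(0),r_i-\ell_i\}.\label{bounds}
\end{gather}
\end{theorem}

Theorem \ref{thm:safe} contains \cite[Theorem 2]{TSB}. Since $s_i>\ell_i$ in $D$, it rules out collisions. Formula \eqref{monotone} is the only information about the controller that the string stability proof will use.

\begin{remark}\label{rem:assumptions}
\textbf{(a)} In \cite{TSB} it is also assumed that $|\sigma(H)|\le|H|$ for all $H$ (the growth condition), and that for each $R>0$ there is $m_R>0$ with $H\sigma(H)\ge m_RH^2$ for $|H|\le R$ (the sector condition). We need neither. For example, $\sigma(H)=H^3$ violates both and is allowed here.

\textbf{(b)} The condition $\psi(0)=0$ is not listed next to the definition of the controller in \cite{TSB}, but it is part of that paper's setting: it is stated in Remark 1(b) there and used in the proof of Theorem 2 there. Without it $D$ is not invariant. Indeed, if $\psi(0)>0$, $v_0(0)=v_1(0)=0$, and $\ell_1<s_1(0)<r_1$, then $u_1(0)<0$.
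\end{remark}

\section{String Stability}\label{sec:ss}

We now state the main result. For a reference speed $v^*$, let $\delta_i=s_i-r_i-h_iv^*$ be the deviation of the spacing from the value that the CTH policy assigns to $v^*$.

\begin{theorem}\label{thm:ss}
Assume \eqref{psi}--\eqref{leader}, and let $v^*\in[0,v_{\max}]$ and $(s(0),v(0))\in D$. For all $p\in[1,\infty]$, $t\ge0$, and $i=1,\ldots,n$, the solution of \eqref{model}, \eqref{control} satisfies
\begin{gather}
\|v_i-v^*\|_{[0,t],p}\le\|v_{i-1}-v^*\|_{[0,t],p}+\Big(\frac{h_i}{p}\Big)^{1/p}\Big(|v_i(0)-v^*|+\frac{|H_i(0)|}{h_i}\Big),\label{ss:v}\\
\|H_i\|_{[0,t],\infty}\le|H_i(0)|.\label{ss:H}
\end{gather}
The spacing deviations satisfy
\begin{equation}\label{ss:d1}
\|\delta_1\|_{[0,t],\infty}\le h_1\|v_0-v^*\|_{[0,t],\infty}+h_1|v_1(0)-v^*|+2|H_1(0)|
\end{equation}
and, for $i=2,\ldots,n$,
\begin{equation}\label{ss:di}
\|\delta_i\|_{[0,t],\infty}\le\frac{h_i}{h_{i-1}}\Big(\|\delta_{i-1}\|_{[0,t],\infty}+|H_{i-1}(0)|\Big)+h_i|v_i(0)-v^*|+2|H_i(0)|.
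\end{equation}
\end{theorem}

\begin{remark}\label{rem:kappa}
Theorem 3 of \cite{TSB} asserts that there is a non-increasing $\kappa:\mathbb R_+\to(0,+\infty)$ for which these estimates hold after the replacements
\[
\frac{|H_i(0)|}{h_i}\ \longrightarrow\ \frac{|H_i(0)|}{h_i\,\kappa(|H_i(0)|)}\quad\text{in \eqref{ss:v}},\qquad
2\ \longrightarrow\ 1+\frac{1}{\kappa(|H_i(0)|)}\quad\text{in \eqref{ss:d1}, \eqref{ss:di}}.
\]
Theorem \ref{thm:ss} therefore proves that statement in full, with $\kappa\equiv1$. The function constructed in \cite{TSB} is $\kappa(R)=\inf_{0<|H|<R}\sigma(H)/H$ for $R>0$, which is at most $1$ under the growth condition. For the saturation $\sigma(H)=\tilde H\tanh(H/\tilde H)$, $\tilde H>0$, it satisfies $R/\kappa(R)\ge R^2/\tilde H$. In that case the original bounds grow quadratically with the initial spacing error, while those above grow linearly.
\end{remark}

\begin{remark}\label{rem:compare}
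From \cite{TSB} we keep the error equation \eqref{Hdot}, the induction along the platoon, and the use of variation of constants with Young's inequality. The simplification is in two places.

\textbf{(a)} For safety, \cite{TSB} builds a truncated system and proves its global solvability by a growth estimate. It then applies Gronwall's inequality to a functional that measures violation of the speed bounds, shows by uniqueness that $H_i$ keeps its sign, and returns to the original system. Here $v_i$, $v_{\max}-v_i$, and $H_i$ each solve a scalar linear equation along the trajectory, and the solution formula displays their signs. This integrating-factor argument is a standard way to prove positivity in population dynamics (see, e.g., \cite{HS} for such models).

\textbf{(b)} For string stability, \cite{TSB} bounds $\beta_i\int_0^t\chi(v_i)|\sigma(H_i)|\,d\tau$ by first replacing $|\sigma(H_i)|$ with $|H_i|$. It then constructs $\kappa$, derives a decay estimate for $H_i^2$ by Gronwall's inequality, and integrates that estimate. The case $p=\infty$ is computed separately. Here the integral is evaluated exactly, since by \eqref{Hdot} and \eqref{monotone} it equals $|H_i(0)-H_i(t)|/h_i$. Monotonicity of $H_i$ is observed in the proof of \cite[Theorem 4]{TSB}, where it gives the existence of limits, but it is not used there to evaluate this integral.
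\end{remark}

\section{Lyapunov Stability}\label{sec:ls}

The same description of the closed loop determines its long-time behavior behind a leader with constant speed. The next result recovers the three cases of \cite[Theorem 4]{TSB}. It plays no part in the proofs of Theorems \ref{thm:safe} and \ref{thm:ss}.

\begin{theorem}\label{thm:ls}
Assume \eqref{psi}, \eqref{sigma}, and let $v_0\equiv v^*\in[0,v_{\max}]$. For every solution of \eqref{model}, \eqref{control} starting in $D$ and every $i=1,\ldots,n$, there is $\bar H_i\in(\ell_i-r_i,\max\{H_i(0),0\}]$ such that
\begin{equation}\label{limits}
\lim_{t\to+\infty}v_i(t)=v^*,\qquad \lim_{t\to+\infty}s_i(t)=r_i+h_iv^*+\bar H_i .
\end{equation}
If $0<v^*<v_{\max}$, then every $\bar H_i$ is zero, and the equilibrium $s_i=r_i+h_iv^*$, $v_i=v^*$, $i=1,\ldots,n$, is globally asymptotically stable in $D$.
\end{theorem}

Knowing the limit of the spacing lets us test the constant in \eqref{ss:v}.

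\begin{proposition}\label{prop:sharp}
Assume \eqref{psi}, \eqref{sigma}, and let $v_0\equiv v^*\in(0,v_{\max})$ and $R>0$. The solution of \eqref{model}, \eqref{control} with $v_i(0)=v^*$ and $H_i(0)=R$ for all $i$ satisfies
\[
\lim_{t\to+\infty}\|v_1-v^*\|_{[0,t],1}=R .
\]
\end{proposition}

For this solution and $p=i=1$, the bound of \cite[Theorem 3]{TSB} equals $R/\kappa(R)$. Hence every $\kappa$ for which that theorem holds satisfies $\kappa(R)\le1$ for all $R>0$, whatever the admissible gains and nonlinearities.

\section{Proofs}\label{sec:proofs}

Besides local existence, uniqueness, and continuation for ordinary differential equations (see \cite{Khalil}), we use two textbook facts. First, if $a$ and $b$ are continuous and $\dot y=a(t)y+b(t)$, then
\begin{equation}\label{voc}
y(t)=\exp\Big(\int_0^ta\Big)\,y(0)+\int_0^t\exp\Big(\int_\tau^ta\Big)\,b(\tau)\,d\tau .
\end{equation}
In particular, $y(0)\ge0$ and $b\ge0$ imply $y\ge0$, regardless of the sign of $a$. Second, for continuous $f,g$ and $1\le p\le\infty$, Young's inequality states that
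\begin{equation}\label{young}
\|f*g\|_{[0,t],p}\le\|f\|_{[0,t],1}\,\|g\|_{[0,t],p}.
\end{equation}
This is \cite[Theorem 4.15]{Brezis}, applied with $f$ and $g$ set to zero outside $[0,t]$.

\begin{proof}[Proof of Theorem \ref{thm:safe}]
Extend $\psi$ to a $C^1$ function on $\mathbb R$, and consider the unique maximal solution, defined on $[0,T)$. The quotients $\hat\psi(v)=\psi(v)/v$ and $\hat\sigma(H)=\sigma(H)/H$ extend continuously to $0$, and $\hat\sigma\ge0$.

Set $z_i=v_{\max}-v_i$ for $i\ge0$. The last term of \eqref{control} equals $g_iv_iz_i$, where $g_i=\beta_i\hat\psi(v_i)\sigma(H_i)$ is a continuous function of time. Hence
\[
\dot v_i=\Big(g_iz_i-\frac1{h_i}\Big)v_i+\frac{v_{i-1}}{h_i},\qquad
\dot z_i=\Big(-g_iv_i-\frac1{h_i}\Big)z_i+\frac{z_{i-1}}{h_i}.
\]
The initial values $v_i(0),z_i(0)$ and the functions $v_0,z_0$ are non-negative. By \eqref{voc} and induction on $i$, we get $v_i,z_i\ge0$, that is, $0\le v_i\le v_{\max}$ on $[0,T)$. In particular, $\chi(v_i)\ge0$, and the choice of extension of $\psi$ is immaterial.

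Applying \eqref{voc} to \eqref{Hdot} now gives \eqref{monotone} on $[0,T)$ with
\[
\theta_i(t)=\exp\Big(-h_i\beta_i\int_0^t\chi(v_i)\hat\sigma(H_i)\,d\tau\Big),
\]
which is $C^1$, non-increasing, and takes values in $(0,1]$. Since $G_i=H_i+r_i-\ell_i$, it follows that
\[
G_i(t)=\theta_i(t)\,G_i(0)+(1-\theta_i(t))(r_i-\ell_i).
\]
So $G_i(t)$ lies between the positive numbers $G_i(0)$ and $r_i-\ell_i$. This gives $(s(t),v(t))\in D$ and \eqref{boundH}, and also \eqref{bounds} because $s_i=\ell_i+h_iv_i+G_i$. The solution is thus bounded, so $T=+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
Fix $t\ge0$ and abbreviate $\|\cdot\|_{[0,t],p}$ to $\|\cdot\|_p$. Formula \eqref{monotone} gives \eqref{ss:H} and
\begin{equation}\label{variation}
\|\dot H_i\|_1=(\theta_i(0)-\theta_i(t))\,|H_i(0)|\le|H_i(0)| .
\end{equation}
Let $e_i=v_i-v^*$ for $i\ge0$. Identity \eqref{identity} reads $h_i\dot e_i+e_i=e_{i-1}-\dot H_i$, so by \eqref{voc}
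\[
e_i=k_i*e_{i-1}+h_ie_i(0)\,k_i-\dot H_i*k_i,\qquad k_i(\tau):=\frac1{h_i}\exp\Big(-\frac{\tau}{h_i}\Big).
\]
Direct calculation gives $\|k_i\|_p\le h_i^{-1}(h_i/p)^{1/p}$ for $1\le p\le\infty$, and in particular $\|k_i\|_1\le1$. By \eqref{young},
\[
\|e_i\|_p\le\|e_{i-1}\|_p+\Big(\frac{h_i}{p}\Big)^{1/p}\Big(|e_i(0)|+\frac{\|\dot H_i\|_1}{h_i}\Big),
\]
and \eqref{variation} turns this into \eqref{ss:v}.

Since $\delta_i=h_ie_i+H_i$, estimate \eqref{ss:v} with $p=\infty$ and estimate \eqref{ss:H} give
\[
\|\delta_i\|_\infty\le h_i\|e_{i-1}\|_\infty+h_i|e_i(0)|+2|H_i(0)| .
\]
For $i=1$ this is \eqref{ss:d1}. For $i\ge2$, substitute $e_{i-1}=(\delta_{i-1}-H_{i-1})/h_{i-1}$ and use \eqref{ss:H} to obtain \eqref{ss:di}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
By \eqref{monotone}, $H_i$ has a limit $\bar H_i$, which lies in the stated interval by \eqref{boundH}. With $e_i=v_i-v^*$, the relations $\dot\delta_i=e_{i-1}-e_i$ and $\delta_i=h_ie_i+H_i$ give
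\[
h_i\dot\delta_i+\delta_i=h_ie_{i-1}+H_i .
\]
If $e_{i-1}\to0$, the right-hand side tends to $\bar H_i$. Then $\delta_i\to\bar H_i$ by \eqref{voc}, and $e_i=(\delta_i-H_i)/h_i\to0$. Since $e_0\equiv0$, induction proves \eqref{limits}.

Now let $0<v^*<v_{\max}$. By \eqref{Hdot}, $\dot H_i\to-h_i\beta_i\chi(v^*)\sigma(\bar H_i)$, and this limit is zero because $H_i$ is bounded. As $\chi(v^*)>0$, \eqref{sigma} forces $\bar H_i=0$. Finally, \eqref{ss:H} and repeated use of \eqref{ss:v} with $p=\infty$ give, for all $t\ge0$,
\[
|H_i(t)|\le|H_i(0)|,\qquad |e_i(t)|\le\sum_{j=1}^i\Big(|e_j(0)|+\frac{|H_j(0)|}{h_j}\Big).
\]
These bounds prove Lyapunov stability, since $(H_i,e_i)\mapsto(\delta_i,e_i)$ is linear and invertible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The initial state lies in $D$. By \eqref{ss:v} and \eqref{model},
\[
R\ge\|v_1-v^*\|_{[0,t],1}\ge\int_0^t(v_1-v^*)\,d\tau=s_1(0)-s_1(t).
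\]
Here $s_1(0)=r_1+h_1v^*+R$, while $s_1(t)\to r_1+h_1v^*$ by Theorem \ref{thm:ls}. The right-hand side therefore tends to $R$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For second-order platoons that start in $D$ and satisfy \eqref{psi}--\eqref{leader}, the string stability of the controller of \cite{TSB} comes from two facts. Each vehicle is a first-order lag perturbed by the derivative of its spacing error, and that error moves monotonically towards zero. Using these facts directly shortens the proof, removes two hypotheses, and gives the best possible $\kappa$.

We have not revisited the exponential decay estimates or the third-order realization in \cite{TSB}. Identity \eqref{identity} remains valid in the presence of actuator dynamics or input delays, but the spacing error need no longer be monotone. Bounding its total variation in those settings is a natural next problem.

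\end{document}
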